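\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\def\rho{\varrho}
\def\ep{\varepsilon}
\def\hil{\mathcal H}
\def\kil{\mathcal K}
\def\B{\mathcal B}
\def\St{\mathcal S}
\def\X{\mathcal X}
\def\V{\mathcal V}
\def\U{\mathcal U}
\def\DD{\mathcal D}
\def\E{\mathbb E}
\def\one{\mathbf 1}
\def\qv{\mathbf q}
\def\bary{\mathrm b}
\def\mm{\mathrm m}
\def\DU{D^{\mathrm{Um}}}
\def\DBS{D^{\max}}
\def\Dcl{D^{\mathrm{cl}}}
\def\Dreg{\overline{D}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
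\DeclareMathOperator{\supp}{supp}

\title{A single-letter formula for the regularized barycentric R\'enyi divergences of monotone additive relative entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mosonyi bounded the regularization of a barycentric R\'enyi divergence generated by monotone quantum relative entropies between two log-Euclidean expressions. These bounds meet only when the projection onto the joint support commutes with all the inputs.

We find the exact value, for arbitrary finite-dimensional inputs and probability weights, whenever the generating relative entropies are monotone and additive. It is the log-Euclidean R\'enyi divergence of certain compressions of the inputs to their joint support. Each compression is obtained by differentiating the corresponding relative entropy at the maximally mixed state of that subspace. It follows that the regularized divergence is additive. We also characterize the monotone additive relative entropies for which no regularization is needed, and exhibit a continuum of them. A variational form of the formula holds for monotone subadditive relative entropies that are additive whenever one factor is a commuting pair. Under monotonicity alone the limit need not exist, and a single relative entropy attains both of the earlier bounds.
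\end{abstract}

\tableofcontents

\section{Introduction}

Let $P$ be a probability distribution on a finite set $\X$, and let $W=(W_x)_{x\in\X}$ be a family of probability vectors. The multivariate R\'enyi divergence $-\log\sum_i\prod_xW_x(i)^{P(x)}$ appears in the error exponent of state exclusion \cite{MNW} and in conditions for large-sample majorization \cite{FFHT}. It equals the least $P$-average of the Kullback--Leibler divergences $\Dcl(\omega\|W_x)$ over probability vectors $\omega$.

Mosonyi, Bunth and Vrana \cite{MBV} turned this variational description into a quantum definition. Given quantum relative entropies $D^{\qv}=(D^{q_x})_{x\in\X}$ and positive semi-definite (PSD) operators $W_x$, the \emph{barycentric R\'enyi divergence} is
\begin{equation}\label{eq:bary}
D_P^{\bary,\qv}(W):=\inf_{\omega}\sum_xP(x)D^{q_x}(\omega\|W_x),
\end{equation}
where $\omega$ ranges over quantum states. Here and below, $x$ runs over $\supp P$. Only states supported under the joint support projection $S:=\bigwedge_xW_x^0$ give a finite value. Many monotone and additive relative entropies can be used in \eqref{eq:bary}; see \cite{MBV,CC,Roy}. The Umegaki relative entropy $\DU$ is the smallest of them, and the Belavkin--Staszewski relative entropy $\DBS$ is the largest \cite{HP,Mat}.

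Mosonyi \cite{Mos} showed that \eqref{eq:bary} typically fails to be additive, even when the $D^{q_x}$ are. His main theorem \cite[Theorem I.1]{Mos} states that for monotone $D^{q_x}$ and $S\ne0$, every limit point of $\frac1nD_P^{\bary,\qv}(W^{\otimes n})$ lies between
\begin{align}
D_P^-(W)&:=-\log\Tr S\exp\Big(\sum_xP(x)\,S(\log W_x)S\Big),\label{eq:lower}\\
D_P^+(W)&:=-\log\Tr S\exp\Big(-\sum_xP(x)\log\big(SW_x^{-1}S\big)\Big).\label{eq:upper}
\end{align}
The first is the limit for $\DU$ and the second is the limit for $\DBS$. He also showed that they agree if and only if $S$ commutes with every $W_x$. For all other inputs the limit depends on the relative entropies, and it was computed in \cite{Mos} only for particular choices that attain one of the two bounds.

We compute the limit for every choice of monotone additive relative entropies. The formula rests on the fact that each such relative entropy is touched from below by an Umegaki relative entropy at the maximally mixed state of a subspace.

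\begin{thm}\label{thm:A}
Let $D^q$ be a monotone and additive quantum relative entropy, let $\sigma$ be PSD, let $0\ne S\le\sigma^0$ be a projection, and put $\tau:=S/\Tr S$. There is a unique PSD operator $M^q_S(\sigma)$ with support $S$ such that
\begin{equation}\label{eq:tangent}
D^q(\rho\|\sigma)\ge\DU\big(\rho\|M_S^q(\sigma)\big)\quad\text{for all states $\rho$ with $\rho^0\le S$, with equality at }\rho=\tau.
\end{equation}
For these states $\rho$, the following derivative exists and determines $M_S^q(\sigma)$:
\begin{equation}\label{eq:derivative}
-\Tr\rho\log M_S^q(\sigma)=\log\Tr S+D^q(\tau\|\sigma)+\frac{d}{dt}D^q\big(\tau+t(\rho-\tau)\|\sigma\big)\Big|_{t=0}.
\end{equation}
\end{thm}

We call $M_S^q(\sigma)$ the \emph{$q$-compression} of $\sigma$ to $S$. Our main result is the following.

\begin{thm}\label{thm:B}
Let every $D^{q_x}$ be monotone and additive, let $W$ have joint support $S\ne0$, and put
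\[
G_P^{\qv}(W):=S\exp\Big(\sum_xP(x)\log M_S^{q_x}(W_x)\Big).
\]
There is a constant $C$, depending only on $W$ and $\supp P$, such that
\begin{equation}\label{eq:main}
0\le\frac1nD_P^{\bary,\qv}(W^{\otimes n})+\log\Tr G_P^{\qv}(W)\le\frac{C}{\sqrt n},\qquad n\in\mathbb N.
\end{equation}
In particular,
$\Dreg_P^{\bary,\qv}(W):=\lim_n\frac1nD_P^{\bary,\qv}(W^{\otimes n})=-\log\Tr G_P^{\qv}(W)$.
\end{thm}

No continuity is assumed. If $S=0$, then $D_P^{\bary,\qv}(W^{\otimes n})=+\infty$ for all $n$. In the cases where \cite{Mos} identifies the limit for additive relative entropies, its general error bound is $O(\sqrt{\log n/n})$. We do not claim that the order in \eqref{eq:main} is optimal.

The formula answers the additivity question for this class of relative entropies. Previously, a sufficient condition for non-additivity was known \cite[Theorem I.2]{Mos}. Write $H$ for the von Neumann entropy.

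\begin{thm}\label{thm:C}
Let every $D^{q_x}$ be monotone and additive. Then $\Dreg_P^{\bary,\qv}$ is additive, and it is itself a barycentric R\'enyi divergence generated by monotone additive relative entropies. If $|\supp P|\ge2$, the following are equivalent:
\begin{enumerate}
\item $D_P^{\bary,\qv}$ is additive;
\item $D_P^{\bary,\qv}(W^{\otimes n})=nD_P^{\bary,\qv}(W)$ for all $W$ and $n$;
\item for all $x\in\supp P$, all $\sigma$ and all projections $0\ne S\le\sigma^0$, the function $\rho\mapsto D^{q_x}(\rho\|\sigma)+H(\rho)$ is affine on the states with $\rho^0=S$.
\end{enumerate}
If the $D^{q_x}$ are also lower semi-continuous, these conditions hold exactly when $D^{q_x}=\DU$ for all $x\in\supp P$.
\end{thm}

Section \ref{sec:examples} gives a one-parameter family satisfying (iii), with compressions $(S\sigma^{-s}S)^{-1/s}$, $s\in(0,1]$. All its members equal $\DU$ on invertible pairs. Thus the limit in Theorem \ref{thm:B} is not determined by the values of the relative entropies on invertible pairs, which are the subject of Roy's recent classification \cite{Roy}.

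Section \ref{sec:beyond} examines the additivity hypothesis. Theorem \ref{thm:sub} extends the formula to monotone subadditive relative entropies that are additive whenever one factor is a commuting pair. Proposition \ref{prop:osc} shows that the bounds \eqref{eq:lower}--\eqref{eq:upper} cannot be improved under monotonicity alone.

The proofs use the antisymmetric vector in $(S\hil)^{\otimes d}$, where $d=\Tr S$. Tensoring with it adds a full column to a Young diagram, and by additivity this shifts $D^q+H$ by a constant. Removing columns then reduces the asymptotic problem at any state to a single-copy problem near $\tau$. The resulting trial states are related to the tilted universal states of \cite{Mos}, which were analysed there through the explicit formula for $\DBS$. We control the Young diagrams by an argument of O'Donnell and Wright \cite{OW}. Supporting functionals on tensor powers, used here to construct the compression, also appear in \cite{Roy} in the study of invertible pairs.

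\section{Preliminaries}

Hilbert spaces are finite-dimensional, and a channel is a completely positive trace-preserving map. We write $\St(\kil)$ for the states supported on $\kil$ and $A^0$ for the support projection of a PSD operator $A$. Powers and logarithms are taken on the support and set to zero on the kernel. The operator norm is $\|\cdot\|$, the Euclidean norm on $\mathbb R^d$ is $|\cdot|$, and $\one:=(1,\dots,1)$. For $\rho\in\St(\kil^{\otimes n})$, let $\mm(\rho)$ be the average of its $n$ single-site marginals. For $A$ acting on $\kil$, let $A^{(n)}$ be the sum of its $n$ single-site copies, so that $\Tr\rho A^{(n)}=n\Tr\mm(\rho)A$.

For a projection $S\le\sigma^0$, the absolutely continuous part, or shorted operator, is $\sigma|_S:=(S\sigma^{-1}S)^{-1}$. It satisfies \cite{AT}
\begin{equation}\label{eq:short}
\inner{v}{\sigma|_S\,v}=\min_{y:\,Sy=0}\inner{v+y}{\sigma(v+y)},\qquad\text{and hence}\qquad\sigma|_S\le\sigma.
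\end{equation}

Let $d:=\dim\kil$, and let $Y_n$ be the set of integer vectors $\lambda_1\ge\dots\ge\lambda_d\ge0$ with sum $n$. Schur--Weyl duality gives
\[
\kil^{\otimes n}=\bigoplus_{\lambda\in Y_n}\V_\lambda\otimes\U_\lambda,
\]
where the unitary group of $\kil$ acts irreducibly on $\V_\lambda$ and the symmetric group acts irreducibly on $\U_\lambda$. Let $\Pi_\lambda$ be the projection onto the summand $\lambda$, and let $\pi_\lambda$ be the maximally mixed state on $\U_\lambda$. The \emph{block data} of $\rho\in\St(\kil^{\otimes n})$ are the probabilities $p_\lambda$ and states $\xi_\lambda\in\St(\V_\lambda)$ with $p_\lambda\xi_\lambda=\Tr_{\U_\lambda}\Pi_\lambda\rho\Pi_\lambda$. If $\rho$ is symmetric, i.e., permutation-invariant, then $\rho=\bigoplus_\lambda p_\lambda\xi_\lambda\otimes\pi_\lambda$.

We need four standard facts; see \cite{FH,CM,OW}. First,
\begin{equation}\label{eq:dims}
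\#Y_n\le(n+1)^d,\quad\dim\V_\lambda\le(n+1)^{d(d-1)/2},\quad\dim\U_\lambda\ge(n+d)^{-d(d+1)/2}e^{nH(\lambda/n)}.
\end{equation}
Second, $A^{(n)}=\bigoplus_\lambda A^{(\lambda)}\otimes I$. Since the weights of $\V_\lambda$ are majorized by $\lambda$,
\begin{equation}\label{eq:weights}
Q^{(\lambda)}\le(\lambda_1+\dots+\lambda_j)I\qquad\text{for every projection $Q$ of rank $j$}.
\end{equation}
Third, for integers $k\ge0$ the representation $\V_{\lambda+k\one}$ is equivalent to $\V_\lambda\otimes\det^k$. We denote a unitary intertwiner by $J:\V_\lambda\to\V_{\lambda+k\one}$. It satisfies
\begin{equation}\label{eq:shift}
J^*A^{(\lambda+k\one)}J=A^{(\lambda)}+k(\Tr A)I.
\end{equation}
Fourth, let $\mathsf F_{ab}$ exchange the tensor factors $a$ and $b$. The sum of the $\mathsf F_{ab}$ over ordered pairs $a\ne b$ acts on the summand $\lambda$ as the scalar $\sum_i\lambda_i(\lambda_i-2i+1)$. Chebyshev's sum inequality gives $\sum_i(2i-1)\lambda_i\le dn$. Hence every $\rho\in\St(\kil^{\otimes n})$ satisfies
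\begin{equation}\label{eq:casimir}
\sum_\lambda p_\lambda|\lambda|^2\le dn+\sum_{a\ne b}\Tr\rho\,\mathsf F_{ab}.
\end{equation}

\section{Regularization for arbitrary supports}

\subsection{Additive quantum relative entropies}

A \emph{pair} $(\rho,\sigma)$ consists of a state and a PSD operator on the same space. It is \emph{finite} if $\rho^0\le\sigma^0$. A \emph{quantum relative entropy} is a function $D^q$ from pairs to $\mathbb R\cup\{+\infty\}$ that is invariant under isometries, is finite exactly on the finite pairs, and equals $\Dcl$ on commuting pairs. It is \emph{monotone} if it does not increase under channels, and \emph{additive} if
\begin{equation}\label{eq:add}
D^q(\rho\otimes\rho'\|\sigma\otimes\sigma')=D^q(\rho\|\sigma)+D^q(\rho'\|\sigma').
\end{equation}
It is \emph{subadditive} if \eqref{eq:add} holds with $\le$. Let $\DD$ be the convex set of monotone additive quantum relative entropies. On finite pairs,
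\[
\DU(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma),\qquad\DBS(\rho\|\sigma)=\Tr\rho\log(\rho^{1/2}\sigma^{-1}\rho^{1/2}).
\]
Both belong to $\DD$, and $\DU\le D^q\le\DBS$ for every $D^q\in\DD$; see \cite{HP,Mat} and \cite[Lemma III.3]{Mos}.

\begin{rem}
The definition in \cite{Mos} also asks for strict positivity on distinct states, which follows from monotonicity by measuring. It allows unnormalized first arguments as well. These do not occur in \eqref{eq:bary}, and they can be included by setting $D^q(a\rho\|\sigma):=aD^q(\rho\|\sigma)+a\log a$.
\end{rem}

For invertible states, the direct sum rule below is in \cite{Roy}. We need it for singular states too.

\begin{lemma}\label{lemma:basic}
Every $D^q\in\DD$ has the following properties on finite pairs.
\begin{enumerate}
\item $D^q(\rho\|c\sigma)=D^q(\rho\|\sigma)-\log c$ for $c>0$, and $D^q(\rho\|\sigma')\le D^q(\rho\|\sigma)$ if $\sigma\le\sigma'$.
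\item For every probability vector $p$,
\[
D^q\Big(\bigoplus_ip_i\rho_i\,\Big\|\bigoplus_i\sigma_i\Big)=\sum_{i:\,p_i>0}p_iD^q(\rho_i\|\sigma_i)-H(p).
\]
\item $D^q$ is jointly convex.
\end{enumerate}
\end{lemma}

\begin{proof}
The scaling rule follows by tensoring with the one-dimensional pair $(1,c)$. Let $\delta$ be PSD and put $c:=\Tr\delta/\Tr\sigma$. The pairs $(\rho\oplus0,\sigma\oplus\delta)$ and $(\rho\oplus0,\sigma\oplus c\sigma)$ are mapped to each other by channels that replace the content of the second block with a fixed state. The latter pair is the tensor product of $(\rho,\sigma)$ with the classical pair $((1,0),(1,c))$. Therefore
\begin{equation}\label{eq:zero}
D^q(\rho\oplus0\|\sigma\oplus\delta)=D^q(\rho\|\sigma).
\end{equation}
Taking $\delta=\sigma'-\sigma$ and applying the channel that adds the two blocks proves (i).

In (ii) we may assume that all $p_i>0$, by \eqref{eq:zero}. By scaling, it is enough to take states $\sigma_i$, numbers $r_i>0$, $\rho:=\bigoplus p_i\rho_i$ and $\sigma:=\bigoplus r_i\sigma_i$, and to prove
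\begin{equation}\label{eq:flag}
D^q(\rho\|\sigma)=\Dcl(p\|r)+\sum_ip_iD^q(\rho_i\|\sigma_i).
\end{equation}
Choose $K\ge1$ with $\rho_i\le K\sigma_i$ for all $i$. For large $n$, put $a_i:=\lceil np_i-n^{2/3}\rceil$ and $b_i:=\lfloor np_i+n^{2/3}\rfloor$. Let $T$ be the set of words of length $n$ in which each letter $i$ occurs between $a_i$ and $b_i$ times. Define $r^\pm$ to be $r^{\otimes n}$ on $T$ and $K^{\pm n}r^{\otimes n}$ off $T$. Since $p^{\otimes n}(T)\to1$,
\[
\Dcl(p^{\otimes n}\|r^\pm)=n\Dcl(p\|r)+o(n).
\]
Write $\rho_a:=\bigotimes_i\rho_i^{\otimes a_i}$, and define $\sigma_a,\rho_b,\sigma_b$ in the same way.

The blocks of $(\rho^{\otimes n},\sigma^{\otimes n})$ are indexed by words. Consider the channel that reads and records the word. For a word in $T$ it keeps $a_i$ systems with label $i$, for each $i$. For any other word it prepares $\rho_a$. It maps $\rho^{\otimes n}$ to $p^{\otimes n}\otimes\rho_a$. Since $\rho_a\le K^n\sigma_a$, it maps $\sigma^{\otimes n}$ to an operator below $r^+\otimes\sigma_a$. By (i),
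\[
nD^q(\rho\|\sigma)\ge\Dcl(p^{\otimes n}\|r^+)+\sum_ia_iD^q(\rho_i\|\sigma_i).
\]

Conversely, start from $(p^{\otimes n}\otimes\rho_b,\,r^-\otimes\sigma_b)$ and read the word $i_1\dots i_n$. If it lies in $T$, fill the corresponding block with the available systems and discard the rest. Otherwise prepare $\rho_{i_1}\otimes\dots\otimes\rho_{i_n}$ in that block. The outputs are $\rho^{\otimes n}$ and an operator below $\sigma^{\otimes n}$, so
\[
nD^q(\rho\|\sigma)\le\Dcl(p^{\otimes n}\|r^-)+\sum_ib_iD^q(\rho_i\|\sigma_i).
\]
Dividing by $n$ and letting $n\to\infty$ proves \eqref{eq:flag}. For (iii), apply (ii) to $(\bigoplus p_i\rho_i,\bigoplus p_i\sigma_i)$ and add the blocks.
\end{proof}

It is convenient to work with
\[
F(\rho\|\sigma):=D^q(\rho\|\sigma)+H(\rho).
\]
This function is additive, and $F(\rho\|\sigma^0)=0$ when $\rho^0\le\sigma^0$. Lemma \ref{lemma:basic} therefore gives, on finite pairs,
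\begin{gather}
|F(\rho\|\sigma)|\le\|\log\sigma\|,\qquad F(\rho\otimes\rho'\|\sigma\otimes I)=F(\rho\|\sigma),\label{eq:F1}\\
F\Big(\bigoplus_ip_i\rho_i\,\Big\|\bigoplus_i\sigma_i\Big)=\sum_ip_iF(\rho_i\|\sigma_i).\label{eq:F2}
\end{gather}

\begin{lemma}\label{lemma:discard}
If $D^q\in\DD$ and $\rho_A^0\le\sigma^0$, then $F(\rho_{AB}\|\sigma\otimes I_B)\ge F(\rho_A\|\sigma)-2H(\rho_A)$.
\end{lemma}

\begin{proof}
Measure $B$ in an eigenbasis of $\rho_B$. Parts (ii) and (iii) of Lemma \ref{lemma:basic} give
$D^q(\rho_{AB}\|\sigma\otimes I_B)\ge D^q(\rho_A\|\sigma)-H(\rho_B)$.
Now add the Araki--Lieb inequality $H(\rho_{AB})\ge H(\rho_B)-H(\rho_A)$.
\end{proof}

\subsection{Compression to a subspace}\label{sec:compression}

Fix $D^q\in\DD$, a PSD operator $\sigma$ on $\hil$, and a projection $0\ne S\le\sigma^0$. By isometric invariance we may assume that $\sigma$ is invertible. Put
\[
\kil:=S\hil,\qquad d:=\dim\kil,\qquad\tau:=S/d,\qquad\ell:=\|\log\sigma\|.
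\]
Let $\psi$ be an antisymmetric unit vector in $\kil^{\otimes d}$, and put
\[
\Psi:=\pr\psi,\qquad\kappa:=D^q(\Psi\|\sigma^{\otimes d}).
\]
By \eqref{eq:F1}, $|\kappa|\le d\ell$.

The inclusion $\kil^{\otimes n}\subseteq\hil^{\otimes n}$ commutes with permutations. Hence $\V_\lambda$ is a subspace of the corresponding space $\V_\lambda(\hil)$ in the Schur--Weyl decomposition of $\hil^{\otimes n}$. In that decomposition we write $\sigma^{\otimes n}=\bigoplus_\lambda\sigma^{\otimes\lambda}\otimes I$. Define
\[
F_n(\rho):=F(\rho\|\sigma^{\otimes n}),\quad\rho\in\St(\kil^{\otimes n}),\qquad\quad F_\lambda(\xi):=F(\xi\|\sigma^{\otimes\lambda}),\quad\xi\in\St(\V_\lambda).
\]
By \eqref{eq:F1}--\eqref{eq:F2}, for $\lambda\in Y_n$ and any state $\eta$ on $\U_\lambda$,
\begin{equation}\label{eq:oneblock}
F_\lambda(\xi)=F_n(\xi\otimes\eta),\qquad|F_\lambda(\xi)|\le n\ell.
\end{equation}

\begin{lemma}\label{lemma:blocks}
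\begin{enumerate}
\item If $\rho\in\St(\kil^{\otimes n})$ has block data $(p_\lambda,\xi_\lambda)$, then
\[
F_n(\rho)\ge\sum_\lambda p_\lambda F_\lambda(\xi_\lambda)-d^2\log(n+1).
\]
If $\rho$ is symmetric, then $F_n(\rho)=\sum_\lambda p_\lambda F_\lambda(\xi_\lambda)$.
\item For all $\lambda$, $k\ge0$ and $\xi\in\St(\V_\lambda)$, we have $F_{\lambda+k\one}(J\xi J^*)=F_\lambda(\xi)+k\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The symmetric case follows from \eqref{eq:F1}--\eqref{eq:F2}. In general, pinch by the isotypic projections of $\hil^{\otimes n}$. This fixes $\sigma^{\otimes n}$ and raises the entropy of $\rho$ by at most $\log\#Y_n$. It therefore raises $F_n$ by at most that amount. Apply \eqref{eq:F2} to the pinched state, and Lemma \ref{lemma:discard} to each block. By \eqref{eq:dims}, the total loss is at most $\log\#Y_n+2\max_\lambda\log\dim\V_\lambda\le d^2\log(n+1)$.

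(ii) Let $\lambda\in Y_n$ and fix a unit vector $u\in\U_\lambda$. We have $U^{\otimes d}\psi=(\det U)\psi$ for unitaries $U$ on $\kil$. Thus $v\mapsto(v\otimes u)\otimes\psi^{\otimes k}$ is an isometric intertwiner from $\V_\lambda\otimes\det^k$ into $\kil^{\otimes(n+kd)}$. By Schur's lemma it equals $v\mapsto Jv\otimes u'$ for some unit vector $u'\in\U_{\lambda+k\one}$. Hence
\[
(\xi\otimes\pr u)\otimes\Psi^{\otimes k}=J\xi J^*\otimes\pr{u'}.
\]
Evaluate $F_{n+kd}$ on both sides, using additivity and \eqref{eq:oneblock}.
\end{proof}

\begin{lemma}\label{lemma:flat}
We have $F_1(\tau)=\kappa/d$. Moreover, $F_n(\rho)\ge n\kappa/d$ for every $\rho\in\St(\kil^{\otimes n})$ with $\mm(\rho)=\tau$.
\end{lemma}

\begin{proof}
Let $\mm(\rho)=\tau$ and $N:=nm$, and let $(p_\lambda,\xi_\lambda)$ be the block data of $\rho^{\otimes m}$. In \eqref{eq:casimir}, pairs of sites in different copies of $\rho$ contribute $m(m-1)n^2\Tr\tau^2\le N^2/d$. The remaining pairs contribute at most $Nn$. Thus
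\[
\sum_\lambda p_\lambda\big|\lambda-(N/d)\one\big|^2=\sum_\lambda p_\lambda|\lambda|^2-N^2/d\le N(d+n).
\]
Removing the $\lambda_d$ full columns of $\lambda$ leaves $N-d\lambda_d$ boxes. Lemma \ref{lemma:blocks}(ii) and \eqref{eq:oneblock} then give
\[
|F_\lambda(\xi_\lambda)-N\kappa/d|\le2\ell(N-d\lambda_d)\le2\ell d\,\big|\lambda-(N/d)\one\big|.
\]
For fixed $n$ it follows that $\sum_\lambda p_\lambda F_\lambda(\xi_\lambda)=N\kappa/d+O(\sqrt m)$. Since $F_N(\rho^{\otimes m})=mF_n(\rho)$, Lemma \ref{lemma:blocks}(i) yields $F_n(\rho)\ge n\kappa/d$ as $m\to\infty$. If $n=1$, then $\rho^{\otimes m}=\tau^{\otimes m}$ is symmetric, and the same argument gives equality.
\end{proof}

The next lemma shows that the convex function $D^q(\cdot\|\sigma)$ has no corner at $\tau$.

\begin{lemma}\label{lemma:smooth}
There are $C,t_0>0$, depending only on $\sigma$ and $S$, with the following property. If $X=SXS$ is self-adjoint and traceless, $\|X\|\le1$, and $\tau_t:=(S+tX)/d$, then
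\[
F_1(\tau_{t/2})+F_1(\tau_{-t/2})\le2F_1(\tau)+Ct^2,\qquad|t|\le t_0.
\]
\end{lemma}

\begin{proof}
Put $\sigma_t:=\sigma+\frac t2(X\sigma+\sigma X)$, which is positive definite for small $|t|$. The constants below come from Taylor expansions of matrix functions. They are uniform in $X$ and do not involve $D^q$.

We first vary only the second argument. Let $T_t:=\sigma_t^{\otimes d}\otimes\sigma_{-t}^{\otimes d}$, and let $\Pi$ project onto the vectors fixed by the exchange of the two copies of $\hil^{\otimes d}$. This exchange maps $T_t$ to $T_{-t}$. Hence the smooth function $t\mapsto T_t|_\Pi=(\Pi T_t^{-1}\Pi)^{-1}$ is even, and $T_0$ commutes with $\Pi$. By \eqref{eq:short},
\[
T_t\ge T_t|_\Pi\ge e^{-C_1t^2}\,\Pi T_0.
\]
The state $\Psi\otimes\Psi$ is supported under $\Pi$. Lemma \ref{lemma:basic}(i) and \eqref{eq:zero} thus give
\[
D^q(\Psi\|\sigma_t^{\otimes d})+D^q(\Psi\|\sigma_{-t}^{\otimes d})=D^q(\Psi\otimes\Psi\|T_t)\le2\kappa+C_1t^2.
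\]
Applying the first assertion of Lemma \ref{lemma:flat} to $\sigma$ and to $\sigma_{\pm t}$, we obtain
\begin{equation}\label{eq:second}
D^q(\tau\|\sigma_t)+D^q(\tau\|\sigma_{-t})\le2D^q(\tau\|\sigma)+C_1t^2/d.
\end{equation}

Next we vary both arguments. Let $K_\pm:=((I\pm tX)/2)^{1/2}$. Then $Z\mapsto K_+ZK_+\oplus K_-ZK_-$ is a channel, and
\[
2K_\pm\tau K_\pm=\tau_{\pm t},\qquad2K_\pm\sigma K_\pm=\sigma_{\pm t}+O(t^2)\le e^{C_2t^2}\sigma_{\pm t}.
\]
Monotonicity and Lemma \ref{lemma:basic} give
\begin{equation}\label{eq:both}
D^q(\tau_t\|\sigma_t)+D^q(\tau_{-t}\|\sigma_{-t})\le2D^q(\tau\|\sigma)+2C_2t^2.
\end{equation}

The pair $(\tau_{\pm t/2},\sigma)$ is the midpoint of $(\tau_{\pm t},\sigma_{\pm t})$ and $(\tau,\sigma_{\mp t})$. Joint convexity, \eqref{eq:second} and \eqref{eq:both} now prove the claim with $D^q(\cdot\|\sigma)$ in place of $F_1$. The claim for $F_1$ follows since $H(\tau_{\pm t/2})\le H(\tau)$.
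\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
For $\omega\in\St(\kil)$, define
\[
f(\omega):=\inf\Big\{\tfrac1nF_n(\rho):\ n\in\mathbb N,\ \rho\in\St(\kil^{\otimes n}),\ \mm(\rho)=\omega\Big\}.
\]
Then $|f|\le\ell$, and $f(\tau)=F_1(\tau)=\kappa/d$ by Lemma \ref{lemma:flat}. For $\rho$ on $n$ sites and $\rho'$ on $n'$ sites, the trial state $\rho^{\otimes n'}\otimes\rho'^{\otimes n}$ shows that $f$ is midpoint convex. Being bounded, it is convex on the relative interior of $\St(\kil)$. It therefore has a supporting affine function at $\tau$: there is a self-adjoint $L$ on $\kil$ with
\[
f(\omega)\ge\Tr\omega L,\qquad\Tr L=\kappa.
\]
The inequality extends to boundary points because $f(\omega)\ge2f((\omega+\tau)/2)-f(\tau)$. In particular $L\le\ell S$. Together with $\Tr L\ge-d\ell$, this gives
\begin{equation}\label{eq:Lbound}
\|L\|\le2d\ell.
\end{equation}

Put $M:=Se^{-L}$. By the definition of $f$, for all $n$ and all $\rho\in\St(\kil^{\otimes n})$,
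\begin{equation}\label{eq:gap}
\Gamma_n(\rho):=F_n(\rho)-\Tr\rho L^{(n)}=D^q(\rho\|\sigma^{\otimes n})-\DU(\rho\|M^{\otimes n})\ge0,
\end{equation}
and $\Gamma_n(\tau^{\otimes n})=0$. Thus $M$ satisfies \eqref{eq:tangent}.

Lemma \ref{lemma:smooth} says that $\Gamma_1(\tau_{t/2})+\Gamma_1(\tau_{-t/2})\le Ct^2$, and both terms are non-negative. Also $\Gamma_1\le(2d+1)\ell$ everywhere. Hence, with $C'$ depending only on $\sigma$ and $S$,
\begin{equation}\label{eq:quadratic}
0\le\Gamma_1(\omega)\le C'\|\omega-\tau\|^2,\qquad\omega\in\St(\kil).
\end{equation}
Since $H$ has zero derivative at $\tau$ along $\St(\kil)$, this proves \eqref{eq:derivative}.

Finally, suppose that $Se^{-L'}$ also satisfies \eqref{eq:tangent}. Then the affine function $\omega\mapsto\Tr\omega(L'-L)$ vanishes at $\tau$ and is at most $C'\|\omega-\tau\|^2$. It is therefore zero, and $L'=L$.
\end{proof}

\begin{prop}\label{prop:mult}
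Let $D^q\in\DD$. The $q$-compression is covariant under isometries, $M^q_{\sigma^0}(\sigma)=\sigma$, and
\[
M^q_{S_1\oplus S_2}(\sigma_1\oplus\sigma_2)=M_1\oplus M_2,\qquad M^q_{S_1\otimes S_2}(\sigma_1\otimes\sigma_2)=M_1\otimes M_2,
\]
where $0\ne S_i\le\sigma_i^0$ and $M_i:=M^q_{S_i}(\sigma_i)$.
\end{prop}

\begin{proof}
Covariance follows from uniqueness in Theorem \ref{thm:A}. For $S=\sigma^0$, the operator $\sigma$ satisfies \eqref{eq:tangent}, because $D^q\ge\DU$ and $\tau$ commutes with $\sigma$.

Covariance under $I\oplus(-I)$ shows that the compression of the direct sum has the form $M_1'\oplus M_2'$. By \eqref{eq:zero}, $D^q(\cdot\|\sigma_i)\ge\DU(\cdot\|M_i')$ on states supported under $S_i$. By Lemma \ref{lemma:basic}(ii), equality at the maximally mixed state of $S_1\oplus S_2$ forces equality at each $S_i/\Tr S_i$. Hence $M_i'=M_i$.

By \eqref{eq:gap} and uniqueness, $M^q_{S\otimes S}(\sigma\otimes\sigma)=M^q_S(\sigma)^{\otimes2}$. Apply this to $\sigma=\sigma_1\oplus\sigma_2$ and $S=S_1\oplus S_2$. Expanding both sides by the direct sum rule and comparing the blocks with index $(1,2)$ proves the last identity.
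\end{proof}

\subsection{The regularized divergence}

The inequality \eqref{eq:gap} will give the lower bound in Theorem \ref{thm:B}. For the upper bound, we construct states that nearly saturate it for all $q$ and $\sigma$ at once.

\begin{prop}\label{prop:trial}
Let $\omega$ be a state, $S:=\omega^0$ and $\kil:=S\hil$. There are states $\omega_n\in\St(\kil^{\otimes n})$, depending only on $\omega$, such that $\mm(\omega_n)\to\omega$ and
\begin{equation}\label{eq:trial}
\Big|D^q(\omega_n\|\sigma^{\otimes n})-n\DU\big(\omega\|M_S^q(\sigma)\big)\Big|\le C\sqrt n
\end{equation}
for all $n$, all $D^q\in\DD$ and all PSD $\sigma$ with $S\le\sigma^0$. The constant $C$ depends only on $\sigma$, $S$ and a positive lower bound on the non-zero eigenvalues of $\omega$.
\end{prop}

\begin{proof}
We use the notation of Section \ref{sec:compression}. Let $w=(w_1\ge\dots\ge w_d)$ be the non-zero eigenvalues of $\omega$, and put
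\[
k:=\lceil n^{3/2}\rceil,\qquad N:=n+kd,\qquad\rho:=\frac{n\omega+kS}{N}=\tau+\frac nN(\omega-\tau).
\]
The eigenvalues of $\rho$ on $\kil$ are $r=(nw+k\one)/N$. Let $(p_\lambda,\xi_\lambda)$ be the block data of $\rho^{\otimes N}$. Regard $\lambda$ as a random vector with law $p$, and put $\delta:=\lambda-Nr$.

\emph{Step 1: fluctuations.} We follow \cite[Section 3]{OW}. Apply \eqref{eq:weights} to the projection onto $j$ leading eigenvectors of $\omega$. This shows that $s_j:=\sum_{i\le j}\E\delta_i\ge0$. Also $s_d=0$, so $\inner{\E\delta}{a}=\sum_{j<d}s_j(a_j-a_{j+1})$ for every vector $a$. Hence
\[
0\le\inner{\E\delta}{\log w}\le w_d^{-1}\inner{\E\delta}{w}.
\]
By \eqref{eq:casimir}, $\E|\lambda|^2\le dN+N^2|r|^2$. This is equivalent to $\E|\delta|^2+2n\inner{\E\delta}{w}\le dN$. Therefore
\begin{equation}\label{eq:fluct}
\E|\delta|^2\le dN,\qquad\inner{\E\delta}{\log w}\le\frac{dN}{2nw_d}=O(\sqrt n).
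\end{equation}

\emph{Step 2: the states.} Let $E:=\{\lambda\in Y_N:\lambda_d\ge k\}$. Off $E$ we have $\delta_d<-nw_d$, so
\[
\ep:=1-p(E)\le\frac{dN}{n^2w_d^2}=O(n^{-1/2}),\qquad\sqrt{\ep N}=O(\sqrt n).
\]
For the boundedly many $n$ with $\ep>1/2$, take $\omega_n:=\omega^{\otimes n}$. For all other $n$, remove $k$ columns from each diagram in $E$ and define the symmetric state
\[
\omega_n:=\frac1{1-\ep}\bigoplus_{\lambda\in E}p_\lambda\,J^*\xi_\lambda J\otimes\pi_{\lambda-k\one}\ \in\St(\kil^{\otimes n}).
\]

\emph{Step 3: the marginal.} For a self-adjoint $A$ on $\kil$, let $B:=A^{(N)}-N(\Tr\rho A)I$ and $\Pi_E:=\sum_{\lambda\in E}\Pi_\lambda$. Using \eqref{eq:shift} and $N\Tr\rho A=n\Tr\omega A+k\Tr A$, we get
\[
\Tr\omega_nA^{(n)}-n\Tr\omega A=\frac{\Tr\rho^{\otimes N}\Pi_EB}{1-\ep}=-\frac{\Tr\rho^{\otimes N}(I-\Pi_E)B}{1-\ep}.
\]
Since $\Tr\rho^{\otimes N}B^2\le N\|A\|^2$, the Cauchy--Schwarz inequality gives
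\begin{equation}\label{eq:marginal}
\big|\Tr\omega_nA^{(n)}-n\Tr\omega A\big|\le2\sqrt{\ep N}\,\|A\|=O(\sqrt n)\|A\|.
\end{equation}
In particular, $\mm(\omega_n)\to\omega$.

\emph{Step 4: the entropy.} By \eqref{eq:marginal}, $H(\omega_n)\le-\Tr\omega_n\log\omega^{\otimes n}=nH(\omega)+O(\sqrt n)$. For the converse, let $\lambda\in E$ and $\mu:=\lambda-k\one=nw+\delta$. Bounding $\Dcl$ by the $\chi^2$-divergence gives
\[
nH(\mu/n)=-\inner{\mu}{\log w}-n\Dcl(\mu/n\|w)\ge nH(\omega)-\inner{\delta}{\log w}-\frac{|\delta|^2}{nw_d}.
\]
By \eqref{eq:fluct} and the Cauchy--Schwarz inequality,
\[
\sum_{\lambda\in E}p_\lambda\Big(\inner{\delta}{\log w}+\frac{|\delta|^2}{nw_d}\Big)\le\inner{\E\delta}{\log w}+|\log w|\sqrt{\ep dN}+\frac{dN}{nw_d}=O(\sqrt n).
\]
Now $H(\omega_n)\ge(1-\ep)^{-1}\sum_{\lambda\in E}p_\lambda\log\dim\U_{\lambda-k\one}$. With \eqref{eq:dims} we conclude that
\begin{equation}\label{eq:entropy}
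H(\omega_n)=nH(\omega)+O(\sqrt n).
\end{equation}

\emph{Step 5: the gap.} Put $\Gamma_\lambda(\xi):=F_\lambda(\xi)-\Tr\xi L^{(\lambda)}$. This is non-negative by \eqref{eq:oneblock} and \eqref{eq:gap}. It is unchanged when full columns are removed, by Lemma \ref{lemma:blocks}(ii), \eqref{eq:shift} and $\Tr L=\kappa$. Both $\omega_n$ and $\rho^{\otimes N}$ are symmetric. Hence Lemma \ref{lemma:blocks}(i) and \eqref{eq:quadratic} give
\[
0\le\Gamma_n(\omega_n)=\frac1{1-\ep}\sum_{\lambda\in E}p_\lambda\Gamma_\lambda(\xi_\lambda)\le2\Gamma_N(\rho^{\otimes N})=2N\Gamma_1(\rho)\le2C'\frac{n^2}{N}=O(\sqrt n).
\]
Substitute this, \eqref{eq:marginal} and \eqref{eq:entropy} into
\[
D^q(\omega_n\|\sigma^{\otimes n})=-H(\omega_n)+\Tr\omega_nL^{(n)}+\Gamma_n(\omega_n).
\]
This gives \eqref{eq:trial}. The constant is independent of $q$ by \eqref{eq:Lbound} and \eqref{eq:quadratic}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
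Put $M_x:=M_S^{q_x}(W_x)$, $G:=G_P^{\qv}(W)$ and $\omega:=G/\Tr G$. The joint support of $W^{\otimes n}$ is $S^{\otimes n}$, and $\sum_xP(x)\log M_x^{\otimes n}=\log G^{\otimes n}$. Hence every state $\rho$ supported under $S^{\otimes n}$ satisfies
\begin{equation}\label{eq:variational}
\sum_xP(x)\DU(\rho\|M_x^{\otimes n})=-n\log\Tr G+\DU(\rho\|\omega^{\otimes n}).
\end{equation}
Together with \eqref{eq:gap}, this proves the first inequality in \eqref{eq:main}.

For the second, use the states that Proposition \ref{prop:trial} assigns to $\omega$. By \eqref{eq:variational} with $n=1$,
\[
D_P^{\bary,\qv}(W^{\otimes n})\le n\sum_xP(x)\DU(\omega\|M_x)+C\sqrt n=-n\log\Tr G+C\sqrt n.
\]
By \eqref{eq:Lbound}, the non-zero eigenvalues of $\omega$ are at least $d^{-1}\exp(-4d\max_x\|\log W_x\|)$. So $C$ depends only on $W$ and $\supp P$.
\end{proof}

\subsection{Additivity}

For $D^q\in\DD$, define
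\[
D^{q,\flat}(\rho\|\sigma):=\DU\big(\rho\|M^q_{\rho^0}(\sigma)\big)
\]
on finite pairs, and $D^{q,\flat}:=+\infty$ on all other pairs.

\begin{prop}\label{prop:flat}
If $D^q\in\DD$, then $D^{q,\flat}\in\DD$ and $\DU\le D^{q,\flat}\le D^q$. Moreover, $D^{q,\flat}$ and $D^q$ have the same compressions.
\end{prop}

\begin{proof}
Let $(\omega,\sigma)$ be a finite pair and $\Phi$ a channel. Let $S'$ be a projection with $\Phi(\omega)^0\le S'\le\Phi(\sigma)^0$, and put $M':=M^q_{S'}(\Phi(\sigma))$. Each state $\omega_n$ of Proposition \ref{prop:trial} is dominated by a multiple of $\omega^{\otimes n}$, so $\Phi^{\otimes n}(\omega_n)$ is supported under $S'^{\otimes n}$. Monotonicity, \eqref{eq:gap} and the subadditivity of entropy give
\[
D^q(\omega_n\|\sigma^{\otimes n})\ge\DU\big(\Phi^{\otimes n}(\omega_n)\|M'^{\otimes n}\big)\ge n\DU\big(\Phi(\mm(\omega_n))\|M'\big).
\]
Dividing by $n$ and passing to the limit, we get
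\begin{equation}\label{eq:flatdpi}
D^{q,\flat}(\omega\|\sigma)\ge\DU\big(\Phi(\omega)\|M^q_{S'}(\Phi(\sigma))\big).
\end{equation}

The choice $S'=\Phi(\omega)^0$ proves that $D^{q,\flat}$ is monotone. The choice $\Phi=\mathrm{id}$, $S'=\sigma^0$ gives $D^{q,\flat}\ge\DU$, while $D^{q,\flat}\le D^q$ by \eqref{eq:tangent}. Thus $D^{q,\flat}=\Dcl$ on commuting pairs. Isometric invariance and additivity follow from Proposition \ref{prop:mult}. Finally, \eqref{eq:flatdpi} with $\Phi=\mathrm{id}$ is an equality at $\omega=S'/\Tr S'$. So $M^q_{S'}(\sigma)$ has the defining property of the compression for $D^{q,\flat}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C}]
If $W$ and $W'$ have joint supports $S$ and $S'$, then $W\otimes W':=(W_x\otimes W'_x)_x$ has joint support $S\otimes S'$. If this is zero, additivity reads $+\infty=+\infty$. Otherwise Proposition \ref{prop:mult} gives $G_P^{\qv}(W\otimes W')=G_P^{\qv}(W)\otimes G_P^{\qv}(W')$. By Theorem \ref{thm:B}, $\Dreg_P^{\bary,\qv}$ is additive.

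By \eqref{eq:flatdpi}, $D^{q_x,\flat}(\rho\|W_x)\ge\DU(\rho\|M_S^{q_x}(W_x))$ when $\rho^0\le S$, with equality when $\rho^0=S$. The minimizer in \eqref{eq:variational} for $n=1$ has support $S$. Hence
\begin{equation}\label{eq:regbary}
\Dreg_P^{\bary,\qv}(W)=\inf_\rho\sum_xP(x)D^{q_x,\flat}(\rho\|W_x),
\end{equation}
which is a barycentric R\'enyi divergence.

Condition (iii) is equivalent to $D^{q_x}=D^{q_x,\flat}$ for all $x\in\supp P$. Indeed, $\Gamma_1$ is non-negative and vanishes at $\tau$, so it is affine on the relative interior of $\St(S\hil)$ if and only if it vanishes there. Thus (iii) implies (i) by \eqref{eq:regbary}. Clearly (i) implies (ii).

Assume (ii), and fix $y\in\supp P$ and a finite pair $(\rho,\sigma)$. Put $S:=\rho^0$ and $M:=M_S^{q_y}(\sigma)$. Since $P(y)<1$, we can define
\[
W_y:=\sigma,\qquad W_x:=S\exp\frac{\log\rho-P(y)\log M}{1-P(y)}\quad(x\ne y).
\]
This family has joint support $S$, and $G_P^{\qv}(W)=\rho$ by Proposition \ref{prop:mult}. By (ii) and Theorem \ref{thm:B}, $D_P^{\bary,\qv}(W)=0$. Then \eqref{eq:tangent} and \eqref{eq:variational} yield
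\[
\inf_{\omega\in\St(S\hil)}\Big\{\DU(\omega\|\rho)+P(y)\big[D^{q_y}(\omega\|\sigma)-\DU(\omega\|M)\big]\Big\}\le0.
\]
Both terms are non-negative, so a minimizing sequence converges to $\rho$ by Pinsker's inequality. The finite convex function $D^{q_y}(\cdot\|\sigma)$ on $\St(S\hil)$ is continuous at the relative interior point $\rho$. Hence $D^{q_y}(\rho\|\sigma)=\DU(\rho\|M)=D^{q_y,\flat}(\rho\|\sigma)$, which proves (iii).

Finally, suppose that $D^q=D^{q,\flat}$ is lower semi-continuous. Then $D^q=\DU$ on pairs with equal supports. Approximating the first member of a finite pair by $(1-\ep)\rho+\ep\sigma/\Tr\sigma$ gives $D^q\le\DU$, and so $D^q=\DU$. Conversely, $\DU$ satisfies (iii).
\end{proof}

\subsection{Examples}\label{sec:examples}

The defining property \eqref{eq:tangent} shows that
\[
M_S^{\mathrm{Um}}(\sigma)=S\exp\big(S(\log\sigma)S\big),\qquad M_S^{\max}(\sigma)=\sigma|_S.
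\]
For the second identity, note that $\DBS(\rho\|\sigma)=\DBS(\rho\|\sigma|_S)\ge\DU(\rho\|\sigma|_S)$ when $\rho^0\le S$, with equality at $\tau$. For these two relative entropies, Theorem \ref{thm:B} recovers the values \eqref{eq:lower} and \eqref{eq:upper}. For general $D^q\in\DD$, combining $\DU\le D^q\le\DBS$ with \eqref{eq:trial} gives an operator version of those bounds:
\[
\log(\sigma|_S)\le\log M_S^q(\sigma)\le S(\log\sigma)S.
\]

To obtain further compressions, let $s\in(0,1]$ and define, on finite pairs,
\[
D^{(s)}(\rho\|\sigma):=\Tr\rho\log\rho+\frac1s\Tr\rho\log\big(\rho^0\sigma^{-s}\rho^0\big).
\]
Set $D^{(s)}:=+\infty$ on all other pairs. The case $s=1$ is the relative entropy $D^{\mathrm{Um},\#_0}$ of \cite{Mos}, and the limit as $s\searrow0$ is $\DU$.

\begin{prop}\label{prop:family}
For $s\in(0,1]$ we have $D^{(s)}\in\DD$, with compression $(S\sigma^{-s}S)^{-1/s}$. If $D^{q_x}=D^{(s_x)}$ for all $x$, then $D_P^{\bary,\qv}$ is additive, and for joint support $S\ne0$,
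\[
D_P^{\bary,\qv}(W)=-\log\Tr S\exp\Big(-\sum_x\frac{P(x)}{s_x}\log\big(SW_x^{-s_x}S\big)\Big).
\]
\end{prop}

\begin{proof}
Monotonicity is proved in Appendix \ref{app:mono}. The other axioms and additivity are immediate. Let $R:=\rho^0\le S$ and $A:=S\sigma^{-s}S$. The operator Jensen inequality $\log(RAR)\ge R(\log A)R$ gives $D^{(s)}(\rho\|\sigma)\ge\DU(\rho\|A^{-1/s})$, with equality when $R=S$. This identifies the compression and shows that $D^{(s)}=D^{(s),\flat}$. The rest follows from \eqref{eq:regbary} and Theorems \ref{thm:B} and \ref{thm:C}.
\end{proof}

Different values of $s$ give different divergences. Take $W=(\pr\phi,\sigma)$, where $\sigma$ is invertible and the unit vector $\phi$ is not one of its eigenvectors. With equal weights, the value is $\frac1{2s}\log\inner{\phi}{\sigma^{-s}\phi}$, which is strictly increasing in $s$.

\subsection{Non-additive relative entropies}\label{sec:beyond}

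Call $D^q$ \emph{classically additive} if \eqref{eq:add} holds whenever $\rho'$ and $\sigma'$ commute. For instance, the supremum of any non-empty subset of $\DD$ is monotone, subadditive and classically additive. Since the states in Proposition \ref{prop:trial} do not depend on the relative entropy, our formula extends to all relative entropies with these three properties. Write $\DD(q):=\{D^a\in\DD:D^a\le D^q\}$.

We use Fuchssteiner's sandwich theorem \cite{Fuc,FL}. Consider an abelian monoid with a compatible preorder, and functions $g\le h$ on it with values in $[-\infty,+\infty)$. If $g$ is superadditive, and $h$ is monotone and subadditive, then there is a monotone additive function between $g$ and $h$.

\begin{lemma}\label{lemma:sandwich}
Let $D^q$ be monotone, subadditive and classically additive. For every finite pair $u$,
\[
\lim_{m\to\infty}\frac1mD^q(u^{\otimes m})=\max_{D^a\in\DD(q)}D^a(u).
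\]
\end{lemma}

\begin{proof}
By Fekete's lemma the limit $\beta$ exists and equals the infimum over $m$. It is finite by monotonicity under the trace. Clearly $D^a(u)\le\beta$ for $D^a\in\DD(q)$.

Finite pairs modulo isometries form an abelian monoid under $\otimes$, preordered by convertibility under channels. On this monoid define
\[
g(v):=\sup\big\{m\beta+\Dcl(c):\ v=u^{\otimes m}\otimes c,\ m\ge0,\ c\text{ a commuting pair}\big\},
\]
with $\sup\emptyset=-\infty$. This function is superadditive, and $g\le D^q$ by classical additivity. The sandwich theorem gives a monotone additive $D^a$ with $g\le D^a\le D^q$. It equals $\Dcl$ on commuting pairs, so it is finite by monotonicity under the trace. Extended by $+\infty$ to the remaining pairs, it belongs to $\DD(q)$, and $D^a(u)\ge g(u)\ge\beta$.
\end{proof}

\begin{thm}\label{thm:sub}
Let every $D^{q_x}$ be monotone, subadditive and classically additive, and let $W$ have joint support $S\ne0$. Then
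\[
\lim_{n\to\infty}\frac1nD_P^{\bary,\qv}(W^{\otimes n})=\sup\big\{-\log\Tr G_P^{\mathbf a}(W):\ D^{a_x}\in\DD(q_x)\text{ for all }x\big\}.
\]
\end{thm}

\begin{proof}
The limit $\Lambda$ exists by Fekete's lemma, and it is at least the supremum by Theorem \ref{thm:B}.

For the converse, let $\mathcal L$ be the set of operators $-\log G_P^{\mathbf a}(W)$ with $\mathbf a$ as in the statement. It is bounded by \eqref{eq:Lbound}. It is convex because $\log M_S^a(\sigma)$ is affine in $D^a$, by \eqref{eq:derivative}. Take a state $\omega$ with support $S$, and the states $\omega_n$ of Proposition \ref{prop:trial}. Using $\omega_n^{\otimes m}$ as trial states and letting $m\to\infty$, we get from Lemma \ref{lemma:sandwich} that
\[
\Lambda\le\frac1n\sum_xP(x)\max_{D^a\in\DD(q_x)}D^a(\omega_n\|W_x^{\otimes n}).
\]
The estimate \eqref{eq:trial} is uniform over $\DD$. Letting $n\to\infty$ therefore gives
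\[
\Lambda\le\sup_{L\in\mathcal L}\{\Tr\omega L-H(\omega)\}.
\]
By continuity this holds for all $\omega\in\St(S\hil)$. The expression in braces is convex and continuous in $\omega$ and affine in $L$, and $\St(S\hil)$ is compact. The minimax theorem now yields
\[
\Lambda\le\sup_{L\in\mathcal L}\min_{\omega\in\St(S\hil)}\{\Tr\omega L-H(\omega)\}=\sup_{L\in\mathcal L}\big\{-\log\Tr Se^{-L}\big\}.\qedhere
\]
\end{proof}

Some hypothesis beyond monotonicity is needed even for the limit to exist.

\begin{prop}\label{prop:osc}
There is a monotone quantum relative entropy $D^q$ with the following property. If $D^{q_x}=D^q$ for all $x$, then for every $P$ and every $W$ with non-zero joint support,
\[
\liminf_{n\to\infty}\frac1nD_P^{\bary,\qv}(W^{\otimes n})=D_P^-(W),\qquad\limsup_{n\to\infty}\frac1nD_P^{\bary,\qv}(W^{\otimes n})=D_P^+(W).
\]
\end{prop}

\begin{proof}
Let $n_j:=2^{8^j}$. The intervals $I_j:=[\sqrt{n_j},n_j^2]$ are disjoint. Define $\varphi$ on $[0,+\infty]$ by $\varphi(t):=\sqrt{n_j}$ if $t\in I_j$ with $j$ odd, and $\varphi(t):=t$ otherwise. Then $\varphi$ is non-decreasing and $\varphi(t)\le t$. For states $\rho,\sigma$ and $c>0$, put
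\[
D^q(\rho\|c\sigma):=\max\big\{\DU(\rho\|\sigma),\,\varphi(\DBS(\rho\|\sigma))\big\}-\log c,
\]
and put $D^q(\rho\|0):=+\infty$. This is a monotone quantum relative entropy between $\DU$ and $\DBS$. Hence all limit points lie in $[D_P^-(W),D_P^+(W)]$.

By scaling we may assume that the $W_x$ are states. Consider the pairs $(\rho,W_x^{\otimes n})$ with $\rho^0\le S^{\otimes n}$. For large $n$, \eqref{eq:F1} gives $0\le\DU\le\DBS\le n^2$ on all of them. If $n=n_j$ with $j$ odd, then $\varphi\le\sqrt n$ on $[0,n^2]$, so $D^q\le\DU+\sqrt n$ on these pairs. If $j$ is even, then $\varphi(t)\ge t-\sqrt n$ on $[0,n^2]$, so $D^q\ge\DBS-\sqrt n$ on them. By Theorem \ref{thm:B} for $\DU$ and $\DBS$, the two subsequences converge to $D_P^-(W)$ and $D_P^+(W)$, respectively.
\end{proof}

\appendix

\section{Monotonicity of the relative entropies \texorpdfstring{$D^{(s)}$}{D(s)}}\label{app:mono}

We add a shorting step to Petz's argument with relative modular operators \cite{Petz}. For a contraction $V$, PSD operators $A,A'$ and $t\in(0,1]$, Hansen's inequality $V^*A^tV\le(V^*AV)^t$ \cite{Han} and operator monotonicity give
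\begin{equation}\label{eq:hansen}
V^*AV\le A'\quad\Longrightarrow\quad V^*A^tV\le A'^{\,t}.
\end{equation}

Let $(\rho,\sigma)$ be a finite pair on $\hil$. Let $(\rho',\sigma')$, on $\hil'$, be its image under a channel $\Phi$ with Kraus operators $K_i$. After restricting to supports, we may assume that $\sigma$ and $\sigma'$ are invertible. Put $R:=\rho^0$ and $R':=\rho'^{\,0}$. On the Hilbert--Schmidt space $\B(\hil)R$, define the PSD operators
\[
\Delta Z:=\sigma Z\rho^{-1},\qquad\Theta Z:=\big((\sigma^s)|_R\big)Z\rho^{-s}.
\]
Define $\Delta'$ and $\Theta'$ on $\B(\hil')R'$ in the same way. Applying \eqref{eq:short} to each column of $Z$ in an eigenbasis of $\rho$ gives
\begin{equation}\label{eq:theta}
\inner{Z}{\Theta Z}=\min\big\{\inner{Z+Y}{\Delta^s(Z+Y)}:\ Y\in\B(\hil)R,\ RY=0\big\},
\end{equation}
and the same formula holds for $\Theta'$.

For $Z\in\B(\hil')R'$, put $X:=Z\rho'^{-1/2}$ and $VZ:=\Phi^*(X)\rho^{1/2}$. The Schwarz inequality for $\Phi^*$ yields
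\begin{align*}
\inner{VZ}{VZ}&\le\Tr\rho'X^*X=\inner ZZ,\\
\inner{VZ}{\Delta VZ}&=\Tr\sigma\,\Phi^*(X)R\,\Phi^*(X)^*\le\Tr\sigma'XX^*=\inner{Z}{\Delta'Z}.
\end{align*}
By \eqref{eq:hansen}, $V^*\Delta^sV\le\Delta'^{\,s}$.

Since $\Phi(\rho)$ is supported under $R'$, we have $(I-R')K_iR=0$ for all $i$. It follows that $V\rho'^{1/2}=\rho^{1/2}$, and that $R'Y=0$ implies $R\,(VY)=0$. The latter property and \eqref{eq:theta} give $V^*\Theta V\le\Theta'$. Apply \eqref{eq:hansen} again and evaluate at $\rho'^{1/2}$:
\[
\Tr\rho^{1-st}\big((\sigma^s)|_R\big)^t\le\Tr\rho'^{\,1-st}\big((\sigma'^{\,s})|_{R'}\big)^t,\qquad t\in(0,1].
\]
As $t\searrow0$, the left side is $1-stD^{(s)}(\rho\|\sigma)+O(t^2)$, and the right side is $1-stD^{(s)}(\rho'\|\sigma')+O(t^2)$. Hence $D^{(s)}(\rho'\|\sigma')\le D^{(s)}(\rho\|\sigma)$. \qed

\end{document}
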